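\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof that Diffusion Posterior Sampling is Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
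A diffusion model can sample from a distribution $p(x)$ once small neural networks approximate its smoothed scores. Gupta, Jalal, Parulekar, Price and Xun showed that, if one-way functions exist, such networks do not suffice to sample efficiently from the posterior $p(x\mid y)$ given a noisy linear measurement $y$.

We give a short, elementary proof of their theorem and of its exponential-time version. The hard distribution stores each output bit of a one-way function as the average of $O(\log d)$ random signs whose product is that bit. One total variation estimate then controls the scores at every smoothing level. The proof needs no Fourier analysis, no moment bounds for scores, and no split into small and large noise.
\end{abstract}

\section{Introduction}

A diffusion model describes a distribution $p$ on $\R^d$ by the \emph{smoothed scores} $\nabla\log p_\sigma$, where $p_\sigma=p*\N(0,\sigma^2I_d)$. Approximations of these scores in $L^2$ are enough to sample from $p$ in polynomial time~\cite{CCL}. In applications such as inpainting, however, $p$ is only a prior. One observes a noisy measurement $y$ of an unknown $x\sim p$ and wants a sample from $p(x\mid y)$.

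Gupta, Jalal, Parulekar, Price and Xun~\cite{GJPPX} proved that this second task is intractable if one-way functions exist. Their reduction from inversion to posterior sampling is short. Most of their proof goes into showing that the scores of the hard prior have small networks. That part uses Fourier analysis of discretized Gaussians, comparisons of mixture densities and their gradients, moment bounds for scores and their derivatives, and separate networks for small and large $\sigma$.

In this paper we change the prior so that none of these tools is needed. Our prior is a finitely supported distribution on $[-1,1]^d$. We approximate its scores by pretending that the one-way function was applied to the \emph{noisy} seed. The error of this pretense is a product of two factors, and the inequality $\theta e^{-\theta^2/2}\le e^{-1/2}$ bounds the product for all $\sigma$ at once.

\paragraph{Precise statements.} The definitions and both theorems are those of~\cite{GJPPX}.

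\begin{definition}[$C$-Well-Modeled Distribution]
A distribution $p$ on $\R^d$ is $C$-well-modeled if its covariance has operator norm $O(1)$ and, for each $\sigma\in[d^{-C},d^C]$, some ReLU network $h_\sigma$ with $\poly(d)$ parameters, each of magnitude at most $\poly(d)$, satisfies
\[
\E_{z\sim p_\sigma}\norm{h_\sigma(z)-\nabla\log p_\sigma(z)}^2<\frac{1}{d^C\sigma^2}.
\]
\end{definition}

\begin{definition}[Linear Measurement Model]
A model with $m$ measurements and noise parameter $\beta$ is given by a matrix $A\in\R^{m\times d}$ with $\norm A\le1$. The measurement of $x$ is $y=Ax+\beta\N(0,I_m)$.
\end{definition}

\begin{definition}[$(\tau,\delta)$-Posterior Sampler]
An algorithm that maps $y$ to a random vector $\wh x$ is a $(\tau,\delta)$-posterior sampler if, with probability at least $1-\delta$ over $y$, its output can be coupled with $x\sim p(x\mid y)$ so that $\Pr[\norm{x-\wh x}>\tau]<\delta$.
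\end{definition}

\begin{theorem}[Lower Bound]\label{thm:main}
Assume that one-way functions exist, and let $m>d^{0.01}$. There are a $10$-well-modeled distribution on $\R^d$ and a linear measurement model with $m$ measurements and noise parameter $\beta=\Theta(1/\log^2d)$ for which every $(\frac1{10},\frac1{10})$-posterior sampler takes time superpolynomial in $d$.
\end{theorem}

\begin{theorem}[Lower Bound: Exponential Hardness]\label{thm:exp}
Assume that some one-way function mapping $\{\pm1\}^\lambda$ to $\{\pm1\}^\lambda$ takes $2^{\Omega(\lambda)}$ time to invert. Let $m\le O(d)$ and let $C>1$ be a constant. There are a $C$-well-modeled distribution on $\R^d$ and a linear measurement model with $m$ measurements and noise parameter $\beta=1/(C^2\log^2d)$ for which every $(\frac1{10},\frac1{10})$-posterior sampler takes $2^{\Omega(m)}$ time.
\end{theorem}

\begin{remark}
The proof of each theorem works for every constant $C\ge1$ and every $\beta\le c/\log^{3/2}d$, where $c>0$ depends only on $C$. The score networks can be built in polynomial time, so the lower bounds also apply to samplers that are given them. Their depth exceeds that of a NAND circuit for the one-way function by a constant. In particular, a one-way function in $\mathsf{NC}^0$ gives constant-depth networks, as in~\cite{GJPPX}.
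\end{remark}

\section{Related Work}

\paragraph{The Original Proof.} We keep the plan of~\cite{GJPPX}. There too the prior holds a seed together with an encoding of its image on two interleaved grids, chosen so that smoothing erases the encoding before it obscures the seed. The reduction by rounding is also theirs, as is the assembly of a network from a sign gadget, a circuit, a switch and piecewise-linear functions. What we add is a different encoding and the comparison in Lemma~\ref{lem:surrogate}, which replaces their analysis of the scores. We use none of their lemmas.

\paragraph{Other Hardness Arguments.} Bruna and Han~\cite{BH} observe that Ising models are posteriors of the uniform prior on the hypercube. Moitra, Risteski and Rohatgi~\cite{MRR} show that even a rank-one quadratic tilt of this prior is hard to sample, when its entries may be exponentially large. These arguments are short and allow exact scores. They concern worst-case tilts, though, and do not yield Theorem~\ref{thm:main}, where $y$ is drawn from the model and the sampler may fail on a tenth of the measurements. Xun, Gupta and Price~\cite{XGP} illustrate the lower bound with a lightly smoothed version of the pair $(s,f(s))$. They do not construct score networks for that example.

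\paragraph{Parity Encodings.} Hiding a bit from a noisy observer as the parity of random shares is a classical idea, going back at least to Wyner's wiretap channel~\cite{Wyner}. The calculation in Lemma~\ref{lem:hide} is the one behind the XOR lemma of Sahai and Vadhan~\cite{SV}. The two resulting distributions, the even and odd parts of a binomial, are a standard pair with matching moments. We pass between scores and conditional means by Tweedie's formula~\cite{Efron}.

\section{Proof Overview -- Lower Bound}

This section defines the instance and states the lemmas. The appendices prove them in full.

\begin{definition}
A polynomial-time computable function $F$, mapping $\lambda$ signs to $\ell(\lambda)\le\poly(\lambda)$ signs, is one-way if every randomized polynomial-time algorithm, given $1^\lambda$ and $F(s)$ for uniform $s\in\{\pm1\}^\lambda$, finds a preimage of $F(s)$ with probability $\lambda^{-\omega(1)}$. It takes $2^{\Omega(\lambda)}$ time to invert if, for some $\gamma>0$, every algorithm running in time $2^{\gamma\lambda}$ succeeds with probability below $1/2$ for all large $\lambda$.
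\end{definition}

Throughout, $d$ is large, logarithms are natural, $\sign$ acts coordinatewise with $\sign(0)=1$, and $g$ is a standard Gaussian of the appropriate dimension. The parameters $m$ and $\beta$ are efficiently computable from $d$. Algorithms may draw Gaussian samples, as in~\cite{GJPPX}, and a sampler takes at least $d$ steps to write its output.

\paragraph{An initial attempt.} As noted in~\cite{GJPPX}, the prior $(s,f(s))$ makes posterior sampling hard, but its scores have no evident small network. Shrinking the second block to $(s,\varepsilon f(s))$, with $\varepsilon$ a small inverse polynomial, makes that block irrelevant at every noise level that obscures $s$. But then $\beta$ must be polynomially small as well. We need an encoding that is readable at noise $1/\log^2d$ and almost invisible at noise $1/\sqrt{\log d}$.

\subsection{Lower Bound Instance}

Fix a constant $C\ge1$ and set
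\[
k=\lceil(6C+8)\log d\rceil .
\]
To \emph{share} a bit $b\in\{\pm1\}$, draw $r\in\{\pm1\}^k$ uniformly subject to $r_1r_2\cdots r_k=b$. Let $\psi_b$ be the distribution of the average $\frac1k\sum_i r_i$.

\begin{definition}[Lower Bound Distribution]\label{def:instance}
Let $f:\{\pm1\}^n\to\{\pm1\}^\ell$, where $n+\ell=d$ and $\ell\le m$. The prior $p$ is the distribution of $x=(s,u)$, where $s$ is uniform in $\{\pm1\}^n$ and, given $s$, the coordinates $u_j\sim\psi_{f_j(s)}$ are independent. The matrix $A\in\R^{m\times d}$ is defined by $A(s,u)=(u,0)$, so $\norm A\le 1$.
\end{definition}

\subsection{Posterior Sampling Implies Inversion}

The average of the shares determines how many of them are negative, and hence their product. Possible averages are $2/k$ apart, so a measurement with small noise reveals $f(s)$. A posterior sample must then contain a preimage.

\begin{lemma}\label{lem:invert}
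Let $\beta\le1/(2k\sqrt{\log d})$. A $(\frac1{10},\frac1{10})$-posterior sampler for Definition~\ref{def:instance} that runs in time $T$ yields an algorithm that runs in time $\poly(T)$ and, given $f(s)$ for uniform $s$, finds a preimage with probability at least $3/4$.
\end{lemma}

\subsection{ReLU Approximation of Lower Bound Score}\label{sec:score}

Let $z=x+\sigma g$, and write $z=(a,v)$, where $a\in\R^n$ is the noisy seed. Differentiating $p_\sigma$ gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
\nabla\log p_\sigma(z)=\frac{D(z)-z}{\sigma^2},\qquad\text{where }D(z)=\E[x\mid z].
\end{equation}
So it is enough to approximate the \emph{denoiser} $D$, which takes values in $[-1,1]^d$.

Define three functions of one variable by $D_\bullet(t)=\E[w\mid w+\sigma g=t]$, where $w$ is a uniform sign for $D_0$ and $w\sim\psi_{\pm1}$ for $D_{\pm1}$. Our approximation is
\begin{equation}\label{eq:surrogate}
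\wt D(a,v)=\big(D_0(a_1),\dots,D_0(a_n),\,D_{b_1}(v_1),\dots,D_{b_\ell}(v_\ell)\big),\qquad b=f(\sign a).
\end{equation}
This is the exact denoiser in a \emph{surrogate} experiment, which shares the bits of $f(\sign a)$ instead of those of $f(s)$. To tell the two experiments apart, the noise must flip a sign of the seed and must also fail to hide a shared bit. With $\theta=1/(\sigma\sqrt k)$, these two requirements cost factors of $e^{-k\theta^2/2}$ and $\theta^{k-1}$. Their product is exponentially small in $k$ for every $\theta$.

\begin{lemma}\label{lem:surrogate}
For every $f$ and every $\sigma>0$, we have $\E_{z\sim p_\sigma}\norm{D(z)-\wt D(z)}^2\le8d^3e^{-k/2}$.
\end{lemma}

Computing $\wt D$ takes one evaluation of $f$ and some bounded Lipschitz functions of one variable, which a network can interpolate.

\begin{lemma}\label{lem:network}
Suppose $f$ has a circuit of size $\poly(d)$, and let $\sigma\in[d^{-C},d^C]$. From the circuit and $\sigma$ one can build, in $\poly(d)$ time, a ReLU network $\wh D$ with $\poly(d)$ parameters of magnitude at most $\poly(d)$ such that $\E_{z\sim p_\sigma}\norm{\wh D(z)-\wt D(z)}^2\le16d^{-3C-1}$.
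\end{lemma}

\begin{corollary}[Lower Bound Distribution is Well-Modeled]\label{cor:well}
If $f$ has a circuit of size $\poly(d)$, then $p$ is $C$-well-modeled.
\end{corollary}

\subsection{Putting it all Together}

Take $f$ to be a one-way function applied to a prefix of the seed. Corollary~\ref{cor:well} makes the prior well-modeled, and Lemma~\ref{lem:invert} turns a fast sampler into a fast inverter. Each output bit uses just one measurement, so the same instance gives both theorems. Only the length of the prefix changes.

\section{Conclusion and Future Work}

The hardness of diffusion posterior sampling follows from parity sharing and one comparison of two experiments. The argument leaves two questions untouched. Our encoding needs $\beta\to0$, so a gap remains between the lower bound $2^{\Omega(m)}$ and the $\poly(d)\,(O(1)/\beta)^m$ time of rejection sampling~\cite{GJPPX}. Also, our networks are accurate only on average over $p_\sigma$, and the proof says nothing about samplers that can query the exact scores at arbitrary points.

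\appendix

\section{Lower Bound -- Posterior Sampling Implies Inversion}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Given $f(s)$, share each of its bits to obtain $u$, and set $y=(u,0)+\beta g$. Run the sampler on $y$ to get $\wh x$, and output $\wh s=\sign(\wh x_1,\dots,\wh x_n)$. The last $m-\ell$ entries of $y$ are pure noise and can be drawn when the sampler reads them. Since $T\ge d$, the total time is $\poly(T)$. Note that $x=(s,u)$ and $y$ have exactly the joint distribution of the measurement model.

For $j\le\ell$, let $\dec(y)_j=(-1)^q$, where $q$ is the integer nearest to $k(1-y_j)/2$. The number of negative shares of $f_j(s)$ is $k(1-u_j)/2$, so $\dec(y)_j=f_j(s)$ whenever $|y_j-u_j|<1/k$. By the Gaussian tail bound,
\begin{equation}\label{eq:decode}
\Pr[\dec(y)\ne f(s)]\le 2\ell\, e^{-1/(2k^2\beta^2)}\le 2/d .
\end{equation}
Any vector within distance $1/10$ of $(s,u)$ has $s$ as the signs of its first $n$ coordinates. So for every $y$ at which the sampler is accurate, the coupling gives
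\[
\Pr[f(\wh s)=\dec(y)\mid y]\ge\Pr[f(s)=\dec(y)\mid y]-\tfrac1{10}.
\]
The remaining $y$ have probability at most $1/10$. Averaging over $y$ and using~\eqref{eq:decode}, we get $\Pr[f(\wh s)=\dec(y)]\ge4/5-2/d$. A second use of~\eqref{eq:decode} gives $\Pr[f(\wh s)=f(s)]\ge4/5-4/d\ge3/4$.
\end{proof}

\section{Lower Bound -- ReLU Approximation of Score}

Fix $\sigma>0$ and let $\theta=1/(\sigma\sqrt k)$.

\subsection{Smoothing Hides a Shared Bit}

\begin{lemma}\label{lem:hide}
Let $r$ be a sharing of $b$, and let $\mu_b$ be the distribution of the pair $\big(r_1,\ \frac1k\sum_ir_i+\sigma g\big)$. Then $\TV(\mu_{1},\mu_{-1})\le\theta^{k-1}$.
\end{lemma}

\begin{proof}
Add independent $\N(0,k\sigma^2)$ noise to each share $r_i$ to get $w_i$. Then $(r_1,\frac1k\sum_iw_i)\sim\mu_b$, so it suffices to bound the distance between the two distributions of $(r_1,w)$.

Let $\varphi_{\pm1}$ be the density of $\N(\pm1,k\sigma^2)$. Each $r\in\{\pm1\}^k$ has probability $2^{-k}(1+b\prod_ir_i)$. Summing over $r_2,\dots,r_k$, the densities of $(r_1,w)$ for $b=1$ and $b=-1$ differ by
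\[
r_1\,\varphi_{r_1}(w_1)\prod_{i=2}^k\frac{\varphi_{1}(w_i)-\varphi_{-1}(w_i)}2 .
\]
Half the $L^1$ norm of this difference is $\big(\frac12\norm{\varphi_1-\varphi_{-1}}_1\big)^{k-1}=\Pr[|g|\le\theta]^{k-1}\le\theta^{k-1}$.
\end{proof}

\subsection{The Surrogate Denoiser is Accurate}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Consider the following experiment. Draw a uniform seed $s$ and let $a=s+\sigma g$. Share the bits of a string $b\in\{\pm1\}^\ell$ independently, let $u_j$ be the average of the shares of $b_j$, and let $v=u+\sigma g'$ with fresh Gaussian noise $g'$. Put $x=(s,u)$ and $z=(a,v)$. The \emph{real} experiment uses $b=f(s)$, and the \emph{surrogate} uses $b=f(\sign a)$.

In the real experiment $z\sim p_\sigma$ and $\E[x\mid z]=D(z)$. In the surrogate, writing $\phi$ for the density of $\N(0,\sigma^2)$, the pair $(x,z)$ has density
\[
\prod_{i\le n}\tfrac12\phi(a_i-s_i)\prod_{j\le\ell}\psi_{b_j}(u_j)\,\phi(v_j-u_j).
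\]
Here $b$ is a function of $z$, so for fixed $z$ this is a product over the coordinates of $x$. Hence $\E[x\mid z]=\wt D(z)$ in the surrogate.

Let $\xi\in\{\pm1\}^d$ consist of $s$ followed by the first share of each $b_j$. Permuting the shares of a bit preserves their distribution and does not change $z$. So in both experiments, $\E[\xi\mid z]=\E[x\mid z]$. Let $P$ and $Q$ be the densities of $(\xi,z)$ in the real and surrogate experiments.

\paragraph{The experiments are close.} The pair $(s,a)$ has the same distribution in both. Given $(s,a)$, the pairs $(\xi_{n+j},v_j)$ are independent with distributions $\mu_{b_j}$. The two conditional distributions therefore agree if $\sign a=s$, and are otherwise within total variation distance $\ell\theta^{k-1}$ by Lemma~\ref{lem:hide}. Also $\Pr[\sign a\ne s]\le ne^{-1/(2\sigma^2)}=ne^{-k\theta^2/2}$. Thus
\[
\TV(P,Q)\le n\ell\,\theta^{k-1}e^{-k\theta^2/2}\le n\ell\,\big(\theta e^{-\theta^2/2}\big)^{k-1}\le n\ell\, e^{-(k-1)/2}\le d^2e^{-k/2},
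\]
where the last step uses $n\ell\le d^2/4$.

\paragraph{Their conditional means are close.} Since $\sum_\xi(\xi-\wt D(z))\,Q(\xi,z)=0$, we have
\[
p_\sigma(z)\big(D(z)-\wt D(z)\big)=\sum_\xi\big(\xi-\wt D(z)\big)\big(P(\xi,z)-Q(\xi,z)\big).
\]
The vectors $\xi$, $D(z)$ and $\wt D(z)$ lie in $[-1,1]^d$, which has diameter $2\sqrt d$. Taking norms and integrating over $z$ gives
\[
\E_{p_\sigma}\norm{D-\wt D}^2\le2\sqrt d\,\E_{p_\sigma}\norm{D-\wt D}\le4d\,\norm{P-Q}_1\le8d^3e^{-k/2}.\qedhere
\]
\end{proof}

\subsection{ReLU Network for the Surrogate Denoiser}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Let $N=\lceil d^{4C+3}\rceil$. We build the three parts of~\eqref{eq:surrogate} in turn.

\paragraph{Functions of one variable.} Each $D_\bullet$ takes values in $[-1,1]$. Differentiating Bayes' rule gives $D_\bullet'(t)=\operatorname{Var}(w\mid w+\sigma g=t)/\sigma^2\in[0,d^{2C}]$. At each multiple of $1/N$ in $[-N,N]$, compute a value in $[-1,1]$ within $1/N$ of $D_\bullet$. This takes polynomial time, because $D_\bullet$ is an explicit ratio of two sums of at most $k+1$ exponentials. Let $L_\bullet$ interpolate these values linearly and be constant to either side of $[-N,N]$. Then $|L_\bullet|\le1$ everywhere, and $|L_\bullet-D_\bullet|\le2d^{2C}/N$ on $[-N,N]$. Moreover, $L_\bullet(t)$ is a constant plus a linear combination of $\ReLU(t-t_0)$ over the $2N^2+1$ grid points $t_0$. The coefficients are the changes of slope, which are $O(d^{2C})$.

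\paragraph{The string $b$.} The function $\ReLU(Na_i+1)-\ReLU(Na_i-1)-1$ lies in $[-1,1]$ and equals $\sign a_i$ when $|a_i|\ge1/N$. Feed these values into a NAND circuit for $f$, with $+1$ as true, computing each gate as $1-\ReLU(\alpha+\alpha')$. The output $\wh b$ always lies in $[-1,1]^\ell$, and it equals $f(\sign a)$ when every $|a_i|\ge1/N$.

\paragraph{The output.} For $i\le n$ and $j\le\ell$, set
\[
\wh D(z)_i=L_0(a_i),\qquad
\wh D(z)_{n+j}=\ReLU\big(L_{1}(v_j)+\wh b_j\big)+\ReLU\big(L_{-1}(v_j)-\wh b_j\big)-1 .
\]
The second expression always lies in $[-1,1]$, and it equals $L_{\wh b_j}(v_j)$ when $\wh b_j=\pm1$. Values can be carried between layers by $t=\ReLU(t)-\ReLU(-t)$, so $\wh D$ is a network of the required size.

\paragraph{The error.} If $1/N\le|z_i|\le N$ for all $i$, each coordinate of $\wh D(z)-\wt D(z)$ has magnitude at most $2d^{2C}/N$. Otherwise we use $\norm{\wh D(z)-\wt D(z)}^2\le4d$. The density of $z_i$ is at most $1/(2\sigma)$, so $\Pr[|z_i|<1/N]\le d^C/N$. By Markov's inequality, $\Pr[|z_i|>N]\le(1+\sigma)/N\le2d^C/N$. Therefore
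\[
\E_{p_\sigma}\norm{\wh D-\wt D}^2\le d\Big(\frac{2d^{2C}}N\Big)^2+4d\cdot\frac{3d^{C+1}}N\le16d^{-3C-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:well}]
Each share is a uniform sign, so given $s$ the $u_j$ are independent with mean zero. The coordinates of $x$ are thus uncorrelated. They lie in $[-1,1]$, so the covariance has norm at most $1$.

For $\sigma\in[d^{-C},d^C]$, take the network $h_\sigma(z)=(\wh D(z)-z)/\sigma^2$. Our choice of $k$ gives $8d^3e^{-k/2}\le8d^{-3C-1}$. By~\eqref{eq:tweedie} and Lemmas~\ref{lem:surrogate} and~\ref{lem:network},
\[
\E_{p_\sigma}\norm{h_\sigma-\nabla\log p_\sigma}^2=\frac{\E_{p_\sigma}\norm{\wh D-D}^2}{\sigma^4}\le\frac{2(8+16)\,d^{-3C-1}}{\sigma^4}\le\frac{48}{d}\cdot\frac1{d^C\sigma^2}<\frac1{d^C\sigma^2}.\qedhere
\]
\end{proof}

\section{Lower Bound -- Putting it all Together}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:exp}]
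Let $F$ be the one-way function. We choose its input length $\lambda=\lambda(d)$ as follows.
\begin{itemize}
\item For Theorem~\ref{thm:main}, take $C=10$. Fix an integer $c\ge1$ with $\ell(\lambda)\le\lambda^c$ for large $\lambda$, and let $\lambda=\lfloor d^{1/(100c)}\rfloor$.
\item For Theorem~\ref{thm:exp}, where $\ell(\lambda)=\lambda$, let $\lambda=\min(m,\lfloor d/2\rfloor)=\Omega(m)$.
\end{itemize}
In both cases $\ell=\ell(\lambda)$ satisfies $\ell\le m$ and $\lambda+\ell\le d$. Use Definition~\ref{def:instance} with $n=d-\ell$ and $f(s)=F(s_1,\dots,s_\lambda)$. The prior is $C$-well-modeled by Corollary~\ref{cor:well}. Since $1/(2k\sqrt{\log d})=\Theta(1/\log^{3/2}d)$, Lemma~\ref{lem:invert} applies to the stated values of $\beta$.

Suppose a posterior sampler runs in time at most $B(\lambda(d))$ for infinitely many $d$, where $B$ is one of the bounds below. Each such $d$ is at most $B(\lambda(d))$, so infinitely many lengths $\lambda$ occur. To invert $F$ at length $\lambda$, try every $d\le B(\lambda)$ with $\lambda(d)=\lambda$. Run the algorithm of Lemma~\ref{lem:invert}, stopping the sampler after $B(\lambda)$ steps, and check whether the first $\lambda$ signs of its answer form a preimage. This takes time $\poly(\lambda,B(\lambda))$ and succeeds with probability at least $3/4$ for infinitely many $\lambda$.

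For Theorem~\ref{thm:main}, a running time of $d^K$ is at most $B(\lambda)=(\lambda+1)^{100cK}$. The inverter then runs in polynomial time, a contradiction for every constant $K$. For Theorem~\ref{thm:exp}, take $B(\lambda)=2^{\lceil\varepsilon\lambda\rceil}$. The inverter runs in time $2^{O(\varepsilon\lambda)}$, a contradiction for a small enough constant $\varepsilon>0$. So for all large $d$ the sampler takes more than $2^{\varepsilon\lambda}=2^{\Omega(m)}$ time.
\end{proof}

\end{document}
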